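# Convergence velocity of an evolutionary algorithm with second-order self-adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a self-adaptive evolutionary algorithm the step size evolves, but the range of its mutations is a constant set from outside. We ask what happens when this range is itself inherited and mutated multiplicatively. The algorithm studied has one parent, $M$ offspring and uniformly distributed mutations in $\mathbb R^d$. First, exponential convergence is almost surely lost, for every $M$ and every fitness function. Second, for $M\to\infty$ with $d$ fixed, and on a class of unimodal functions that includes the smooth strongly concave ones, the loss appears only after about $M^4$ generations. Over $t=M^\gamma$ generations with $\gamma<4$, the logarithm of the error falls on average by $(1+o(1))(\ln M)/d$ per generation, which no step-size rule can improve to first order. For $\gamma\ge4$ it falls by $M^{2+o(1)}\sqrt t$ in total. Both estimates hold in probability. Third, on the same class and for large $M$, any fixed positive lower bound on the range restores almost sure exponential convergence, with velocity $(1+o(1))(\ln M)/d$.

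**Keywords**

Self-adaptation, Learning parameter, Stochastic Lyapunov function, Convergence velocity, Metastability.

## 1 Evolutionary algorithm with second-order self-adaptation

Self-adaptation makes the step size of an evolutionary algorithm a heritable trait and leaves its tuning to selection (Beyer, 1995; Schwefel, 1995). Semenov and Terkel (2003) studied a simple algorithm of this kind on $f(x)=-|x|$. They obtained exponential convergence from a stochastic Lyapunov function whose drift was checked by simulation. They attribute the universality of the method to the replacement of external control parameters by evolving ones. One such parameter remains external in their algorithm: the logarithm of the step size mutates uniformly on $[-a,a]$, with $a=2$. In this paper we let $a$ evolve as well.

A measurable function $f:\mathbb R^d\to\mathbb R$ is to be maximized. An individual is a triple $(x,\sigma,a)$, consisting of a position $x\in\mathbb R^d$, a step size $\sigma>0$ and a *range* $a>0$. Fix $b>0$.

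REPLICATION. The parent $(x_t,\sigma_t,a_t)$ has $M$ offspring, given by

$$a_{t,m}=a_t\exp(\eta_{t,m}),\qquad \sigma_{t,m}=\sigma_t\exp(a_{t,m}\vartheta_{t,m}),\qquad x_{t,m}=x_t+\sigma_{t,m}\xi_{t,m}.$$

The variables $\eta_{t,m}$, $\vartheta_{t,m}$ and $\xi_{t,m}$ are independent and uniform on $[-b,b]$, on $[-1,1]$ and on the Euclidean unit ball, respectively.

SELECTION. The offspring with the largest $f(x_{t,m})$ becomes the next parent. Ties go to the smallest index.

We call this the *free* algorithm. The *floored* algorithm has a constant $a_{\min}>0$, starts with $a_0\ge a_{\min}$, and raises the selected range to $a_{\min}$ whenever it is smaller. Setting $d=1$ and freezing $a=2$ gives the algorithm of Section 4 of Semenov and Terkel (2003).

By velocity we mean the average decrease of $\ln|x_t-x_f|$ per generation, where $x_f$ is the maximum point. Put

$$L=\frac{\ln M}{d}.$$

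No choice of step sizes gives a velocity above $L+2$, and a frozen range $a$ gives at most $a$ (Section 2). We prove the following.

- The free algorithm almost surely (a.s.) fails to converge exponentially, whatever $f$ and $M$ are (Theorem 2.1).
- On the regular unimodal functions of Definition 3.1, and for large $M$, the floored algorithm has velocity at least $L-2\sqrt L-2$ a.s. (Theorem 3.1). Its mutation rules for $\sigma$ and $a$ use neither $M$ nor $d$.
- On the same functions, as $M\to\infty$, the free algorithm has velocity $(1+o(1))L$ over $M^\gamma$ generations if $\gamma<4$, and velocity tending to zero if $\gamma>4$, in probability (Theorem 4.1).

Semenov and Terkel compare $\sigma$ with a mutator gene, and ask whether such a gene converges or performs a random walk. In this analogy $a$ controls the mutability of the mutator, and it does both in turn. The best of $M$ offspring can be about $e^L$ times closer to the optimum than its parent. A range below $L$ cannot shrink $\sigma$ that fast, so selection raises it. A range above $L$ wastes offspring on useless scales, so selection lowers it. But selection on $a$ fades as $a\to0$. About once in $M^2$ generations the range escapes to small values, where $\ln a$ is almost a symmetric random walk. The return times of this walk have infinite mean, and after about $M^4$ generations they take up most of the run.

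## 2 Convergence Theory

Auger (2005) analyzed ordinary self-adaptation in one dimension by Markov chain methods. Exponential convergence is now known for several other step-size rules with fixed learning parameters (Auger and Hansen, 2016; Morinaga et al., 2022; Touré et al., 2023; Gissler, 2026). Upper bounds of order $(\ln M)/d$ on the velocity of comparison-based algorithms are due to Teytaud and Gelly (2006) and Fournier and Teytaud (2011). Teytaud and Teytaud (2010) pointed out that standard rules miss this order, and proposed modifications that depend explicitly on $M$. Hierarchies of evolving parameters, with additive updates, were considered by Lu et al. (2023). We know of no earlier convergence analysis with an evolving range.

In this section $f$ is arbitrary, and $C$ denotes constants that may depend on $M$ but not on time. Throughout the paper the target point $x_f$ is moved to the origin. Let $\mathcal A_t$ be the $\sigma$-algebra generated by all mutations before time $t$, and let $\mathcal B_t$ contain in addition the positions $x_{t,1},\dots,x_{t,M}$. We write $\chi$ for an indicator. Within a single step we omit $t$, mark the selected offspring by a prime (before any floor is applied), and put

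$$u=\ln a,\qquad A=ae^b,\qquad s=\ln\frac{\sigma'}{\sigma},\qquad y=\ln\frac{|x|}{\sigma},\qquad g=\ln\frac{\sigma}{|x'-x|}.$$

Selection sees only the step that an offspring has actually made. This observation motivated derandomized self-adaptation (Ostermeier et al., 1994). Here it gives an exact formula.

PROPOSITION 2.1. *Given $\mathcal B_t$, the variable $u'$ has density proportional to $w_g(e^{u'})$ on $[u-b,u+b]$, where*

$$w_g(z)=w(z):=\frac{\sinh dz}{dz}\quad(z\le g),\qquad w_g(z)=\frac{(e^{dg}-e^{-dz})^+}{2dz}\quad(z>g).$$

*Given also $a'$, the variable $s$ has density proportional to $e^{-ds}$ on $[-\min(a',g),\,a']$.*

PROOF: Write $s_m=\ln(\sigma_m/\sigma)$. The density of $(\ln a_m,s_m,x_m)$ is proportional to

$$\chi\{|\ln a_m-u|\le b\}\;a_m^{-1}\chi\{|s_m|\le a_m\}\;e^{-ds_m}\chi\{|x_m-x|\le\sigma e^{s_m}\}.$$

The offspring are independent, and the selected index is a function of their positions. So the conditional law of $(u',s)$ is obtained by putting $x_m=x'$. Integration over $s$ gives $w_g$. □

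The function $w$ is increasing, and $e^{dz}/(1+2dz)\le w(z)\le e^{dz}$.

PROPOSITION 2.2. *For $r\ge0$ and $x\ne0$,*

$$P(y'<-r\mid\mathcal A_t)\le Me^{-dr},\tag{2.1}$$

$$P(\ln|x|-\ln|x'|>L+\ln2+r\mid\mathcal A_t)\le e^{-dr}.\tag{2.2}$$

PROOF: Given $\sigma_m$, an offspring falls within distance $\rho$ of the origin with probability at most $(\rho/\sigma_m)^d$. For (2.1) take $\rho=\sigma_me^{-r}$ and sum over $m$. For (2.2) take $\rho=|x|e^{-L-r}/2$, and note that this ball can be reached only if $\sigma_m\ge|x|/2$. □

The proof does not depend on how the $\sigma_m$ are chosen. Thus (2.2) bounds the velocity of every step-size rule by $L+2$. By (2.1) and the Borel–Cantelli lemma, $(-y_t)^+=O(\ln t)$ a.s., so a frozen range $a$ gives velocity at most $a$.

The next statement concerns a process that is almost a symmetric random walk far to the left.

PROPOSITION 2.3. *Let $(u_k)$ be an adapted process with $|u_{k+1}-u_k|\le b$, and put $c_0=be^{-b}/48$. Suppose that, whenever $u_k\le u^\circ$, the conditional law of the increment is within total variation distance $c_0e^{u_k-u^\circ}$ of the uniform law on $[-b,b]$. Then, with $C$ depending only on $b$,*

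$$E\sum_{k<t}e^{u_k-u^\circ}\chi\{u_k\le u^\circ\}\le C\big(\sqrt t+(u^\circ-u_0)^+\big).$$

PROOF: Let $D=(u^\circ-u)^+$ and $h(u)=e^{-D}-1+D$. The function $h$ is convex and 1-Lipschitz, with $0\le h\le D$, and $h''=e^{-D}$ for $u<u^\circ$.

If $u\le u^\circ$, a uniform increment raises $h$ on average by at least $(b^2/12)e^{-b}e^{-D}$, by Taylor's formula applied to the negative increments. The change of law costs at most $2bc_0e^{-D}$, which is half of this. If $u>u^\circ$, then $h=0$ and $h$ cannot decrease. Hence the expected sum is at most $C\,ED_t$.

The conditional mean increment of $D^2$ is at most $b^2+4bc_0De^{-D}\le C$. Therefore $ED_t\le(D_0^2+Ct)^{1/2}$. □

THEOREM 2.1. *For the free algorithm with any $d$, $M$, $b>0$, any initial state, any measurable $f$ and any fixed point $x_f$,*

$$\liminf_{t\to\infty}\frac1t\ln|x_t-x_f|\ge0\quad a.s.$$

PROOF: 1). We first show that $u_k$ spends expected time at most $C\sqrt t$, up to time $t$, in any fixed bounded interval $I$.

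The uniform laws on concentric balls of radii $\sigma$ and $\sigma e^{s_m}$ differ by at most $dA$ in total variation. So the law of $(\eta_m,x_m)_{m\le M}$ is within $MdA$ of a law under which the positions are independent of the $\eta_m$. Under that law the selected $\eta$ is uniform. Proposition 2.3 therefore applies with $u^\circ$ defined by $Mde^{b+u^\circ}=c_0$. This proves the claim for $I_0=[u^\circ-b,u^\circ]$.

With probability $4^{-M}$ all the $\eta_m$ exceed $b/2$, and with the same probability all are below $-b/2$. So there is an $n$ such that, from any point of $I$, the process enters $I_0$ within $n$ steps with probability at least $4^{-Mn}$. The expected time in $I$ up to $t$ is thus at most $(n+1)4^{Mn}$ times the expected time in $I_0$ up to $t+n$.

2). Fix $0<\varepsilon\le1/2$. For $k\ge1$ put

$$R_k=(\ln|x_k|-\ln|x_{k+1}|)^+,\qquad G_k=\ln\Big(1+\frac{\sigma_k}{\varepsilon|x_k|}\Big),\qquad \Phi_k=\ln|x_k|+G_k\chi\{a_k\le1\}.$$

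By Proposition 2.2, $R_k$ and $G_k$ have bounded second moments, and $G_k=o(k)$ a.s. We estimate $\Phi_k-\Phi_{k+1}$ in three regions.

If $a_k\le\varepsilon e^{-b}$, then $a'\le\varepsilon$ and

$$|x'|+\sigma'/\varepsilon\ge|x|+(1-\varepsilon)\sigma'/\varepsilon\ge(1-\varepsilon)e^{-\varepsilon}(|x|+\sigma/\varepsilon).$$

So $\Phi_k-\Phi_{k+1}\le3\varepsilon$.

If $a_k\ge e^b/\varepsilon$, then $\Phi_k-\Phi_{k+1}\le R_k$, and each $\ln\sigma_m$ has density at most $\varepsilon/2$. With $e_1$ a unit vector,

$$E(R_k\mid\mathcal A_k)\le\frac{M\varepsilon}2\int_{-\infty}^{\infty}E\big(-\ln|e_1+e^z\xi|\big)^+\,dz=C\varepsilon .$$

The integral is finite because its integrand is at most $2e^z$ for $z\le-1$, and at most $e^{-dz}$ for all $z$. By the strong law for martingales, these steps contribute at most $C\varepsilon t+o(t)$ a.s., with $C$ independent of $\varepsilon$.

In the remaining region $\Phi_k-\Phi_{k+1}\le R_k+G_k$. By part 1) and the Cauchy–Schwarz inequality, the sum of these bounds up to time $t$ has expectation $O(t^{3/4})$. The sum is nondecreasing in $t$, so Markov's inequality along $t=2^j$ shows that it is $o(t)$ a.s.

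Hence $\liminf t^{-1}\ln|x_t|\ge-(3+C)\varepsilon$ a.s. Let $\varepsilon\to0$. □

## 3 Convergence Velocity of the Floored Algorithm

In this section we show that selection drives the range up to about $L$, and use this to construct a stochastic Lyapunov function.

DEFINITION 3.1. *A function $f$ is regular unimodal with constant $K\ge1$ if $f(x)$ is a strictly decreasing function of $\varphi(x-x_f)$, where $\varphi$ is $K$-Lipschitz, $\varphi(0)=0$, and*

$$\varphi(x)-\varphi(\lambda x)\ge(1-\lambda)|x|\qquad(0\le\lambda\le1).$$

In particular $|x|\le\varphi(x)\le K|x|$. The class contains $-\|x-x_f\|$ for every norm. It also contains every strongly concave function with Lipschitz gradient, with $\varphi(x-x_f)$ a multiple of $\sqrt{f(x_f)-f(x)}$.

From now on $f$ is regular unimodal, $x_0\ne x_f$, and $M$ is large. Positive constants $c$ and $C$ do not depend on $M$ or on the current state. A probability is *negligible* if it is $O(M^{-p})$ for every $p$, uniformly in the state. Put

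$$\ell_1=L-2\sqrt L,\qquad \ell=L-\sqrt L,\qquad \ell_2=L+\sqrt L,\qquad \bar a=4e^bL^2 .$$

DEFINITION 3.2. *A state is balanced if* $\;-L^2\le y\le a/L^4-\ell-1-\ln2K$.

PROPOSITION 3.1. *Fix $a_{\min}>0$. Let the current state be balanced or have $a\ge a_{\min}$. There is an event $\mathcal R\in\mathcal B_t$, whose complement has negligible conditional probability, on which the following hold.*

*(1) If $y\le ae^{b/3}$, then*

$$y'\le a'/L^4-\ell-1-\ln2K,\tag{3.1}$$

$$g\ge\min(\ell+1,\,-y-\ln2K),\tag{3.2}$$

$$g\le-y+2a/L^5+\ln4K\quad\text{provided that }y\ge-a.\tag{3.3}$$

*(2) If $y>ae^{b/3}$, then $\sigma'>\sigma e^a$ and $\varphi(x')\le\varphi(x)$.*

The proof is given in the Appendix. In case (1), by (3.1) and (2.1), the next state is balanced except with negligible probability. A balanced state always falls under case (1), and on $\mathcal R$ it satisfies

$$g\ge\ell+1-a/L^4,\qquad\text{and}\qquad |g|\le ae^{-b}/2\ \text{ if }a\ge\bar a.\tag{3.4}$$

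PROPOSITION 3.2. *Let $(u',s)$ have the law of Proposition 2.1, with $g$ satisfying (3.4). Then*

*(1) $E(a')^\theta\le(1-c)a^\theta$ for $a\ge\bar a$ and $\theta\in\{1,3/2\}$;*

*(2) $E(s\mid a')\le-(\ell_1-1-a/L^4)\,\chi\{a'\ge\ell_1\}$ and $\operatorname{Var}(s\mid a')\le2$;*

*(3) $P(a'<\ell_1)\le CL^2e^{-d\sqrt L}$ for $a\ge\ell e^{-b}$.*

PROOF: 1). Here $a'\ge2|g|$, so $w_g(a')=(1+o(1))e^{dg}/(2da')$ uniformly. Thus $\eta=u'-u$ has density proportional to $(1+o(1))e^{-\eta}$. Consequently $Ee^{\eta}\to b/\sinh b<1$ and $Ee^{3\eta/2}\to1/\cosh(b/2)<1$.

2). The variable $s+\min(a',g)$ is an exponential variable of mean $1/d$, conditioned to lie below a given level. Its mean is at most 1 and its second moment is at most 2. If $a'\ge\ell_1$, then $\min(a',g)\ge\ell_1-a/L^4$. If $a'<\ell_1$, then $g\ge\ell>a'$, so $s$ has a decreasing density on $[-a',a']$ and a nonpositive mean.

3). We may assume $a\le e^b\ell_1$. Then $g\ge\ell$, and $[u-b,u+b]$ contains $[\ln(\ell-1),\ln\ell]$. The integral of $w_g(e^v)$ over this interval is at least $cL^{-2}e^{d\ell}$. Its integral over $[u-b,\ln\ell_1]$ is at most $2be^{d\ell_1}$. □

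Put $Y=\ln(\varphi(x)/\sigma)$. Let $U=0$ in balanced states and $U=2e^b(a+e^bY^+)$ in all others. Our stochastic Lyapunov function is

$$V=\ln\sigma+\frac a{L^3}+L^2\Big(\ln\frac{\ell_1}a\Big)^++L^3U.\tag{3.5}$$

The last three terms penalize a large range, a small range and an unbalanced state. In every state $\ln|x|\le V$. We write $\Delta$ for the increment over one generation.

PROPOSITION 3.3. *For the floored algorithm and large $M$,*

$$|\Delta V_t|\le CL^3a_t,\qquad E(\Delta V_t\mid\mathcal A_t)\le-\ell_1+2 .$$

*Moreover, for each such $M$, $\sum_{k<t}Ea_k^{3/2}=O(t)$.*

PROOF: 1). Since $a\ge a_{\min}$, constants can be absorbed into $Ca$. From $\varphi(x')\le\varphi(x)+K\sigma'$ we get $(Y')^+\le Y^++Ca$. Balanced states have $Y^+\le Ca$, so $\Delta U\le Ca$ in all states.

If $y\le2A+1$, then $U\le Ca$, and so $\Delta U\ge-Ca$. If $y>2A+1$, then $y'\ge y-A-\ln2>A$. The next state is then unbalanced, and again $\Delta U\ge-Ca$. The other terms of (3.5) change by at most $CL^2a$. This proves the first bound.

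2). Let the state be unbalanced. In case (1) of Proposition 3.1, the next value of $U$ is zero except with negligible probability. In case (2), on $\mathcal R$ it is at most

$$2e^b\big(e^ba+e^b(Y-a)\big)=U-2e^ba .$$

In both cases $E\Delta U\le-a$. Hence $E\Delta V\le-L^3a+CL^2a\le-L$.

3). Let the state be balanced. We condition on $\mathcal B_t$, on the event $\mathcal R$. By Proposition 3.2(1), the second term of (3.5) has drift at most $(-ca+CL^2)/L^3$.

If $a\ge\ell e^{-b}$, parts (2) and (3) of that proposition bound the joint drift of the first and third terms by $-\ell_1+1+a/L^4+o(1)$.

If $a<\ell e^{-b}$, the first term has nonpositive drift. The third changes by at most $L^2(-\eta+\ln(\ell/\ell_1))$, where $\eta=u'-u$. The density of $\eta$ is proportional to $w(ae^\eta)$. Its logarithmic derivative is $da'\coth(da')-1\ge c$, because $a'\ge a_{\min}e^{-b}$. So $E\eta\ge c$, and the third term has drift at most $-cL^2$.

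In either case the first three terms together have drift at most $-\ell_1+3/2-ca/L^3$. The complement of $\mathcal R$, and the event that the next state is unbalanced, add only a negligible multiple of $a$. This proves the second bound.

4). Put $W=\max(a,U)$, so that $\Delta W\le Ca$. In an unbalanced state, part 2) gives $\Delta W\le-a$ except with negligible probability. Hence

$$E\Delta(W^{3/2})\le-aW^{1/2}/2\le-a^{3/2}/2 .$$

In a balanced state $W=a$, and Proposition 3.2(1) gives $E\Delta(W^{3/2})\le-ca^{3/2}+CL^3$. Summation over time proves the last claim. □

THEOREM 3.1. *Let $f$ be regular unimodal with constant $K$. There is $M_0=M_0(d,b,K,a_{\min})$ such that, for $M\ge M_0$, the floored algorithm satisfies a.s.*

$$-(L+2)\le\liminf_{t\to\infty}\frac1t\ln|x_t-x_f|\le\limsup_{t\to\infty}\frac1t\ln|x_t-x_f|\le-(L-2\sqrt L-2).$$

PROOF: The first inequality follows from (2.2). For the last, let $\zeta_k=\Delta V_k-E(\Delta V_k\mid\mathcal A_k)$. Proposition 3.3 and summation by parts give $\sum_{k\ge1}k^{-3/2}E|\zeta_k|^{3/2}<\infty$. For martingale differences, this condition implies $t^{-1}\sum_{k<t}\zeta_k\to0$ a.s. (Chow's strong law; Hall and Heyde, 1980, Theorem 2.18). Therefore $\limsup V_t/t\le-\ell_1+2$, and $\ln|x_t|\le V_t$. □

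## 4 Convergence Velocity of the Free Algorithm

We now determine how long the free algorithm keeps the velocity $L$. The function $f$ and the initial state are fixed, $M\to\infty$, and the number of generations is a fixed power of $M$. Constants may depend on these fixed data.

Apply Proposition 3.1 with $a_{\min}=a_0$. While case (2) holds, on $\mathcal R$ we have $a'\ge s>a$, and $Y$ falls by at least $a_0$. So after a number of steps independent of $M$, the state is balanced except with negligible probability. At that time $\ln a$ and $\ln\sigma$ are bounded independently of $M$. We restart the clock there.

Let $\tau$ be the first $k$ at which the state is unbalanced or $\mathcal R$ fails. For $t$ polynomial in $M$, the event $\{\tau\le t\}$ is negligible.

DEFINITION 4.1. *The continued process $(\sigma_k,a_k)$ agrees with the algorithm for $k\le\tau$. From step $\tau$ on, it is generated by the law of Proposition 2.1 with $g=\ell+1$.*

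Every step of the continued process satisfies (3.4). Put $\bar u=\ln\ell-b$.

PROPOSITION 4.1. *Fix $\varepsilon>0$, and let $1\le n\le M^{4-\varepsilon}$. For the continued process, conditionally on the past at a finite stopping time $j$:*

*(1) if $u_j\ge\bar u$, then $P(a_{j+k}<\ell_1)=o(1)$ uniformly in $1\le k\le n$, and $E(\bar u-u_{j+n})^+\le b\sqrt n$;*

*(2) if $u_j=\bar u-D<\bar u$, the time needed to reach $[\bar u,\infty)$ exceeds $k$ with probability at most $C(D+1)/\sqrt k$.*

PROOF: 1). Let $(v_k)$ be the Markov chain on $(-\infty,\ln\ell]$ with $v_0=\bar u$ and transition density

$$q(v,v')=\frac{w(e^{v'})\,\chi\{|v'-v|\le b\}}{Z(v)},\qquad Z(v)=\int_{v-b}^{\min(v+b,\ln\ell)}w(e^z)\,dz .$$

We can couple the processes so that $v_k\le u_{j+k}$ for all $k$. Indeed, suppose $v\le u$. If $u>\ln\ell+b$, then $u'>\ln\ell\ge v'$. Otherwise $g\ge\ell$. Both transition laws are then normalized restrictions of $w_g(e^z)\,dz$ to intervals, and neither endpoint for $v$ exceeds the corresponding endpoint for $u$. This gives stochastic domination.

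The density $\pi(v)=w(e^v)Z(v)$ is invariant, because $\pi(v)q(v,v')$ is symmetric. Put

$$Z_*=\int_{\bar u}^{\ln\ell}w(e^z)\,dz\ge cL^{-2}e^{d\ell}=M^{1-o(1)}.$$

Then $Z\le2Z_*$ everywhere, and $Z\ge Z_*$ on $[\bar u,\ln\ell]$. On this interval the density of $v_1$ is therefore at most $\pi/Z_*^2$. Also $P(v_1<\bar u)\le b\,w(\ell e^{-b})/Z_*=o(1)$. By invariance, for all $k\ge1$ and $H>0$,

$$P(-H\le v_k<\ln\ell_1)\le o(1)+\frac1{Z_*^2}\int_{-H}^{\ln\ell_1}\pi\le o(1)+\frac{CH}{Z_*^2}+\frac{2e^{d\ell_1}\ln L}{Z_*}.\tag{4.1}$$

The chain has nonnegative drift for $v\le\bar u$, so $E((\bar u-v_k)^+)^2\le b^2k$. This proves the second claim. It also gives $P(v_k<-H)\le b^2/L^2$ for $H=L\sqrt n$. With this $H$, the right side of (4.1) tends to zero.

2). Below $\bar u$ the increment has an increasing density on $[-b,b]$. So the process dominates a random walk $S_k$ with uniform increments until it reaches $\bar u$. Let $T$ be the first time that $S_k\ge D$. By symmetry, $P(S_k\ge D+b)\le P(T\le k)/2$. Hence

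$$P(T>k)\le P(|S_k|<D+b)\le C(D+1)/\sqrt k .$$

□

For $a\le1$, the increment of $u$ in the continued process has density proportional to $1+O(a^2)$. Proposition 2.3 therefore applies to it with a level $u^\circ\le0$ that does not depend on $M$. We fix this level.

PROPOSITION 4.2. *Start the algorithm in a balanced state with $u>u^\circ$ and $a\le\bar a$. With probability at least $M^{-2-o(1)}$, uniformly in the state, $u$ enters $[u^\circ-b,u^\circ]$ within $C\ln L$ steps, through balanced states and with $\mathcal R$ holding at every step.*

PROOF: All ranges used below are at most $CL^2$. So on $\mathcal R$ we have $g\ge\ell$ and $\ln w_g(a')=d\min(a',g)+O(\ln L)$. For an interval $[v,v+L^{-2}]\subset[u-b,u+b]$, it follows that

$$P\big(u'\in[v,v+L^{-2}]\mid\mathcal B_t\big)\ge L^{-C}e^{-d\kappa},\qquad\kappa=\min(A,g)-\min(e^v,g).\tag{4.2}$$

We prescribe such an interval at each step, in two stages.

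1). Take $v=u+b-L^{-2}$ once, and repeat until $a\ge\ell_2$. Then take $v=\max(u-b,\ln\ell_2)$ until $\ell_2\le a\le\ell_2+1$. At each step require also $\mathcal R$ and $y'\ge-\ell_2$. By (2.1), the last requirement fails with probability at most $e^{-d\sqrt L}$.

On the upward steps $\kappa\le A-e^v\le C$. On the downward steps $y\ge-\ell_2\ge-a$, so (3.3) gives $g\le\ell_2+C$, and again $\kappa\le C$. Each step thus succeeds with probability at least $L^{-C}$. There are $O(\ln L)$ steps, so this stage has probability at least $M^{-o(1)}$.

2). Take $v=u-b$ until $u\le u^\circ$. Require also $\mathcal R$ and $y'\ge-L^2$, which fail with negligible probability. There are $O(\ln L)$ steps, and after $i$ of them the range is $(1+o(1))Le^{-ib}$, uniformly in $i$.

At the first step we still have $g\le\ell_2+C$, so $\kappa\le(1-e^{-b}+o(1))L$. At later steps $\kappa\le(e^b-e^{-b})a$. The sum of these bounds is at most

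$$(1+o(1))L\Big[1-e^{-b}+(e^b-e^{-b})\sum_{i\ge1}e^{-ib}\Big]=(2+o(1))L .$$

Since $e^{dL}=M$, (4.2) gives this stage probability at least $M^{-2-o(1)}$. □

THEOREM 4.1. *Fix $d$, $b$, a regular unimodal $f$, an initial state with $x_0\ne x_f$, and $\gamma>0$. Run the free algorithm for $t=\lfloor M^\gamma\rfloor$ generations, and let $M\to\infty$.*

*(1) If $\gamma<4$, then*

$$\frac{-\ln|x_t-x_f|}{t\,(\ln M)/d}\to1\quad\text{in probability.}$$

*(2) If $\gamma\ge4$, then for every $\varepsilon>0$, with probability tending to one,*

$$M^{2-\varepsilon}\sqrt t\le-\ln|x_t-x_f|\le M^{2+\varepsilon}\sqrt t .$$

PROOF: We work with the continued process, and write $O_P$ and $o_P$ for orders in probability. Let $N_t$ be the number of times $1\le k\le t$ at which $a_k\ge\ell_1$.

1). We first bound the progress from below in terms of $N_t$. Let $X_i$ be the range at the $i$-th such time. Then $X_1\le e^b\ell_1$. If $X_i<\bar a$, then $X_{i+1}\le e^b\bar a$. If $X_i\ge\bar a$, then $X_{i+1}$ is the very next range, and Proposition 3.2(1) applies. Hence $EX_{i+1}\le(1-c)EX_i+e^b\bar a$, and so $EX_i\le CL^2$.

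It follows that $E\sum_{i\le t}X_i/i\le CL^3$. With probability tending to one, therefore,

$$\sum_{i\le N_t}X_i\le N_t\sum_{i\le t}X_i/i\le L^4N_t .$$

Now sum Proposition 3.2(2) over time, using $a_{k-1}\le e^ba_k$. The martingale part has variance at most $2t$. On $\{\tau>t\}$ the last display also gives $y_t\le a_t/L^4\le N_t+1$. Thus

$$-\ln|x_t|\ge(\ell_1-C)N_t-O_P(\sqrt t).\tag{4.3}$$

2). Let $\gamma<4$. By Proposition 4.1(2), the process reaches $[\bar u,\infty)$ within $\sqrt t$ steps with probability tending to one. Proposition 4.1(1), with $n=t$, then gives $N_t=t-o_P(t)$. So (4.3) yields the lower bound in (1). The upper bound $tL+O_P(t)$ follows from (2.2).

3). Let $\gamma\ge4$. We may assume $\varepsilon<1$. Put $n=\lfloor M^{4-\varepsilon}\rfloor$ and $J=\lceil\sqrt{t/n}/L\rceil$. Wait until $u\ge\bar u$, run a block of $n$ steps, and repeat until $J$ blocks are complete.

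By Proposition 4.1, each waiting time, truncated at $t$, has mean at most $C\sqrt{nt}$. Both $J\sqrt{nt}$ and $Jn$ are $o(t)$. So all $J$ blocks end before time $t$ with probability tending to one. The expected number of steps in these blocks with $a_k<\ell_1$ is $o(Jn)$. Hence, with probability tending to one,

$$N_t\ge Jn/2\ge\sqrt{nt}/(2L).$$

By (4.3), this gives the lower bound in (2).

4). Let $S$ be the expected number of times $k<t$ such that $k\le\tau$, the state is balanced, $u_k>u^\circ$ and $a_k\le\bar a$. By Proposition 4.2, each such time is followed within $C\ln L$ steps by a visit to $[u^\circ-b,u^\circ]$, with conditional probability at least $M^{-2-o(1)}$. A single visit can serve at most $C\ln L$ such times. By Proposition 2.3, the expected number of visits is at most $C\sqrt t$. Therefore $S\le M^{2+o(1)}\sqrt t$.

Proposition 2.3 also gives $E\sum_{k<t}a_k\chi\{u_k\le u^\circ\}\le C\sqrt t$. By Proposition 3.2(1), on $\{k<\tau\}$,

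$$E(a_{k+1}-a_k\mid\mathcal B_k)\le-ca_k+e^ba_k\chi\{a_k<\bar a\}.$$

Summing over $k<t\wedge\tau$, we obtain

$$E\sum_{k<t\wedge\tau}a_k\le C\big(1+\sqrt t+\bar aS\big)\le M^{2+o(1)}\sqrt t .$$

On $\{\tau>t\}$ we have $-\ln|x_t|\le L^2-\ln\sigma_0+e^b\sum_{k<t}a_k$. Markov's inequality gives the upper bound in (2). □

## 5 Concluding Remarks

1. Letting one more control parameter evolve has two opposite effects. For large $M$, selection finds a range whose velocity is optimal to first order, while any range fixed independently of $M$ gives a bounded velocity. But a range that has become too small is almost invisible to selection, and this destroys exponential convergence. Any fixed floor removes the second effect and keeps the first.

2. Velocity is measured here per generation, which is the relevant cost when offspring are evaluated in parallel. Per evaluation it is at most $(L+2)/M$. For large $M$ the algorithm therefore does not compete with Fibonacci search, the sequential benchmark used by Semenov and Terkel.

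3. Theorems 3.1 and 4.1 are asymptotic in $M$ at fixed dimension, and the proofs give no practical value of $M_0$. For fixed $M$ and $t\to\infty$, Theorem 2.1 excludes exponential convergence of the free algorithm but does not decide whether it converges. Theorem 4.1 suggests that it does for large $M$, with $-\ln|x_t-x_f|$ of order $\sqrt t$. We have not proved this.

## Appendix

**Proof of Proposition 3.1**

If $0<\alpha<A$ and $I\subset[-\alpha,\alpha]$ is an interval, then

$$P(s_m\in I)\ge P(a_m\ge\alpha)\frac{|I|}{2A}\ge c\,\frac{|I|(A-\alpha)}{A^2}.\tag{A.1}$$

Put $\hat a=\min(a_{\min},e^{-b}/2)$ and $\delta=\min\big(1/2,\ \hat a(e^{b/3}-1)/4\big)$. For $a\ge\hat a$,

$$a+4\delta\le ae^{b/3}\le A-4\delta .$$

In each of the four cases below, $\mathcal R$ is the event that some offspring falls in a specified set. If one offspring does so with probability $p$, the complement of $\mathcal R$ has probability at most $e^{-Mp}$. This is negligible when $Mp/L\to\infty$.

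1). *Let $a\le L^6$ and $y\le ae^{b/3}$.* Put $r=\max(\sigma e^{-A},(1+\delta)|x|)$ and $z=\ln(r/\sigma)$. We claim that $P(r\le\sigma_m\le er)\ge cL^{-12}$.

If $a<\hat a$, the state is balanced and $A<1/2$. Then $z=-A$, and every offspring qualifies. If $a\ge\hat a$, then $-A\le z\le A-3\delta$, and we apply (A.1) with $I=[z+\delta,z+2\delta]$ and $\alpha=A-\delta$.

Let $\rho=e^{-\ell-1}/(8K^2)$, and take as the set the ball of radius $\rho r$ about the origin. It lies within distance $r$ of $x$. So $p\ge cL^{-12}(\rho/e)^d\ge cL^{-12}e^{d\sqrt L}/M$. On $\mathcal R$ we have $|x'|\le K\rho r$.

If $r=\sigma e^{-A}$, then $\sigma'\ge r$, $y<-a$ and $|x'-x|\le2\max(|x|,K\rho\sigma)$. If $r=(1+\delta)|x|$, then $|x|/2\le|x'-x|\le2|x|$, and so $\sigma'\ge r/4$. In both situations (3.2) and (3.3) hold. Also $y'\le\ln(4K\rho)=-\ell-1-\ln2K$, which gives (3.1).

2). *Let $a\le L^6$ and $y>ae^{b/3}$.* The state is unbalanced, so $a\ge\hat a$. Let $z$ minimize $\varphi$ on the closed ball $B$ of radius $\sigma e^a$ about $x$, and put $r=\delta\sigma e^a$. Then $|z|\ge r$. Move $z$ a distance $r$ towards the origin, and take as the set the ball of radius $r/(2K)$ about the resulting point.

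By Definition 3.1, $\varphi<\varphi(z)$ on this set. The set lies within distance $\sigma e^{a+2\delta}$ of $x$. So (A.1), with $I=[a+2\delta,a+3\delta]$, gives $p\ge cL^{-12}$. On $\mathcal R$ we have $\varphi(x')<\varphi(z)\le\varphi(x)$. Thus $x'\notin B$, and $\sigma'>\sigma e^a$.

In the remaining cases $a>L^6$. Put $h=a/L^5>L$. Since $a'/L^4\ge e^{-b}hL$, a bound $y'\le3h+C$ implies (3.1).

3). *Let $a>L^6$ and $y\le-A+3h$.* Take the set $\{z:|z|\le2\sigma e^{-A+3h}\}$. Every offspring with $s_m\in[-A+h,-A+2h]$ falls in it, so $p\ge cL^{-10}$.

On $\mathcal R$ we have $|x'|\le2K\sigma e^{-A+3h}$. Hence $y'\le3h+\ln2K$ and $g\ge A-3h-\ln3K\ge\ell+1$. Here $y<-a$, so (3.3) makes no claim.

4). *Let $a>L^6$ and $y>-A+3h$.* Put $\bar y=\min(y,ae^{b/3})$, and take the set

$$\{z:\ \varphi(z)\le\varphi(x)-\sigma e^{\bar y-2h}/4\}.$$

An offspring with $s_m\in[\bar y-2h,\bar y-h]$ has $\sigma_m\le|x|$. If in addition $\xi_m$ is within $1/(4K)$ of $-x/(2|x|)$, then $\varphi(x_m)\le\varphi(x)-\sigma_m/4$, so the offspring falls in the set. Thus $p\ge cL^{-10}$. On $\mathcal R$,

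$$\varphi(x')\le\varphi(x),\qquad|x'|\le K|x|,\qquad\sigma'\ge|x'-x|\ge\frac{\sigma e^{\bar y-2h}}{4K}.$$

If $y\le ae^{b/3}$, these inequalities give $y'\le2h+\ln4K^2$, together with (3.2) and (3.3). If $y>ae^{b/3}$, they give $s\ge ae^{b/3}-2h-\ln4K>a$. □
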